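\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\qq}{\mathsf{q}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\IMB}{IMB}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\expit}{expit}

\title{The Cost of Outcome-Adaptive Covariate Selection without an Outcome Model under Partial Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
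\maketitle

\begin{abstract}
Under partial interference, inverse probability weights involve the treatments of a whole group. Keeping instruments in the propensity score then multiplies the required number of groups by a factor exponential in the group size.
Outcome-adaptive methods remove instruments by fitting an outcome model, and their oracle properties are pointwise limits that do not track the group size.
We determine how much of this gain can be secured uniformly, with no outcome model and arbitrary interference within groups, when treatment follows a mixed-effects logistic model.
For Gaussian and other strongly log-concave covariates, a selection rule based on signed weights attains the minimax risk of an oracle who knows the relevant covariates, up to a factor of order $\sqrt{\log|\cS|}$, where $\cS$ is the list of candidate sets.
This factor is unavoidable, and it depends on neither the group size nor the strength of the instruments.
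For Gaussian covariates and candidates of bounded size, estimating the treatment and covariate models adds a logarithmic factor.
For categorical covariates, we find the exact exponent of the number of groups that is necessary and sufficient. It is a bottleneck value of Kullback--Leibler divergences.
An example shows that the random effect can make this exponent strictly larger than that of every oracle.
\end{abstract}

\noindent\textbf{keywords:} Partial interference; Covariate selection; Minimax risk; Maximal correlation; Post-selection inference.

\section{Introduction}

A treatment given to one person often affects others in the same household, school or village.
Partial interference allows such effects within groups and rules them out between groups \cite{Sobel,HH}.
In observational studies, the usual estimator weights each group by the inverse probability of its treatment vector, computed from a mixed-effects logistic model \cite{TV}.
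Efficiency theory is available for small groups \cite{PK}.
However, the weights deteriorate quickly as groups grow, a difficulty that also arises in experiments \cite{VB}.

Removing covariates that affect only the treatment lowers the efficiency bound \cite{Hahn}.
The outcome-adaptive lasso \cite{SE} finds such instruments through an outcome regression, and Nakashima, Okazaki and Kawano \cite{NOK} extended it to the mixed-effects model in order to stabilize group-level weights.
They name reliance on the outcome model and inference after selection as open issues.
In addition, their theory does not track the group size, and it assumes that the propensity score is still mixed logistic after instruments are dropped.
Logistic models are in general not closed under this operation \cite{WL}.

These issues are difficult even without interference.
Pointwise oracle properties can hide large errors caused by weak confounders \cite{LP,Tang}.
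Standard uniformly valid methods keep the instruments \cite{BCH} and pay in variance; Moosavi et al.\ \cite{Moosavi} review this dilemma.
Ghosh and Rothenh\"ausler \cite{GR} combine several candidate adjustment sets by changing the target population.
Lepski's method chooses among weighting estimators that are ordered in advance \cite{Su,Saito}, but covariate sets are not ordered.
Comparing two sets through their union brings back the instruments, at a cost that is exponential in the group size.
The theory of linear functionals on unions of convex sets \cite{CL,JN} reduces selection to pairwise problems, without saying how hard those problems are.

In this study, we solve the pairwise problem for the mixed-effects logistic model.
Theorem~\ref{thm:lc} shows that, for strongly log-concave covariates, not knowing which covariates matter costs a factor that is free of the group size.
The result holds in finite samples and needs no outcome model and no minimum signal strength. It also gives a confidence interval that is valid after selection.
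Theorem~\ref{thm:cat} gives the exact sample-size exponent for categorical covariates.
Proposition~\ref{prop:gap} shows that in this case the random effect can make selection exponentially more expensive than estimation with any single candidate set.

Section~\ref{sec:pre} sets up the problem and the oracle benchmark.
Section~\ref{sec:method} presents the method, and Section~\ref{sec:theory} states the main results.
Section~\ref{sec:disc} discusses their limitations.
Conditions and proofs are collected in the appendices.

\section{Preliminaries}\label{sec:pre}

Sections~\ref{sub:not} and~\ref{sub:est} define the data and the estimands.
Section~\ref{sub:ipw} describes what can be achieved when the relevant covariates are known.

\subsection{Notation}\label{sub:not}

We observe $m$ independent groups of $n$ individuals.
Individual $j$ of a generic group has covariates $X_j\in\mathbb R^p$, a treatment $A_j\in\{0,1\}$ and an outcome $Y_j\in[-1,1]$.
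We write $X$, $A$ and $Y$ for the group arrays.
The group-level propensity score is
\begin{equation}\label{eq:model}
f(a\mid x)=\int\prod_{j=1}^n\frac{\exp\{a_j(\beta^\top x_j+b)\}}{1+\exp(\beta^\top x_j+b)}\,\phi(b)\,db,
\end{equation}
where $\phi$ is the $N(\beta_0,\sigma^2)$ density.
Let $P$ be the law of $(A,X)$.
We write $Ph=\int h\,dP$, and norms of functions are taken under $P$ unless indicated otherwise.
The Euclidean norm is $|\cdot|$.

For $S\subset\{1,\dots,p\}$, let $X_S$ consist of the covariates in $S$ of all $n$ group members.
Let $\cF_S=\sigma(A,X_S)$, let $P_S$ be the law of $(A,X_S)$, and let $\Pi_S$ be conditional expectation given $\cF_S$ under $P$.
The Hellinger distance is $H(P,P')=\{\int(\sqrt{dP}-\sqrt{dP'})^2\}^{1/2}$, so that the total variation distance satisfies $\TV\le H$.

\subsection{Estimands}\label{sub:est}

The potential outcome $Y_j(a)$ may depend on the entire vector $a\in\{0,1\}^n$.
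For $\theta\in(0,1)$, put $\pi(a;\theta)=\prod_j\theta^{a_j}(1-\theta)^{1-a_j}$.
Let $Q$ be the law under which $X$ keeps its distribution and $A$ is drawn independently from $\pi(\cdot;\theta)$.
With $Z=n^{-1}\sum_jY_j$ and $g(A,X)=\E[Z\mid A,X]$, the marginal average potential outcome \cite{HH,TV} is
\[
\mu=\E\Big[\frac1n\sum_j\sum_aY_j(a)\pi(a;\theta)\Big]=Qg .
\]

Let $\cM_S$ be the class of outcome laws for which every $\E[Y_j\mid A,X]$ is $\cF_S$-measurable.
Thus $S$ contains the confounders and outcome predictors, and the remaining covariates are instruments or spurious.
Nothing else is assumed about the outcomes. In particular, $\cM_{\{1,\dots,p\}}$ contains all outcome laws.

We state the results for $\mu$.
The upper bounds use only that $|Z|\le1$ and that $g$ is $\cF_S$-measurable.
After rescaling by $\min(\theta,1-\theta)$, they therefore apply to $n^{-1}\sum_jY_jA_j/\theta$ and $n^{-1}\sum_jY_j(1-A_j)/(1-\theta)$.
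Taking differences covers the direct, indirect, total and overall effects.
The lower bounds also hold for the direct effect, because its statistic equals $Z$ for the outcomes $\{\theta A_j-(1-\theta)(1-A_j)\}Z$.

\subsection{Inverse Probability Weighting}\label{sub:ipw}

For a list $\cS$ of candidate sets, define
\[
R(\cS)=\inf_{\tilde\mu}\ \sup_{\bigcup_{S\in\cS}\cM_S}\E|\tilde\mu-\mu|,\qquad R_S=R(\{S\}),
\]
where the estimator $\tilde\mu$ may use $P$.
Our benchmark is $R_S$, the minimax risk of an oracle who knows both $S$ and $P$.

The inverse probability weight for $S$ is
\[
w_S=\frac{dQ}{dP}\Big|_{\cF_S}=\frac{\pi(A;\theta)}{f_S(A\mid X_S)},\qquad f_S(a\mid X_S)=\E[f(a\mid X)\mid X_S].
\]
Here the omitted covariates are integrated out, and $f_S$ need not have the form \eqref{eq:model}.
For any weight $w\in L^2(P)$, possibly negative, define its imbalance by
\[
\IMB_S(w)=\sup\{|P(wh)-Qh|:\ h\text{ is }\cF_S\text{-measurable},\ |h|\le1\}=\|\Pi_Sw-w_S\|_1 .
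\]
This is a nonparametric counterpart of the balance criterion of \cite{SE,NOK}.
For $0<t<1$, put
\begin{equation}\label{eq:Delta}
\Delta_{S,T}(t)=\min_{w\in L^2(P)}\big[t\|w\|_2+\max\{\IMB_S(w),\IMB_T(w)\}\big],\qquad\Delta_S=\Delta_{S,S}.
\end{equation}
The criterion is convex, continuous and coercive, so the minimum exists.
Replacing $w$ by $\Pi_{S\cup T}w$ does not increase the criterion, so only $P_{S\cup T}$ is involved.
Testing with $h=1$ gives the first of the elementary inequalities
\begin{equation}\label{eq:basic}
t\le\Delta_S(t)\le\Delta_{S,T}(t),\qquad\Delta_S(t)\le(t/t')\Delta_S(t')\quad\text{for }t'\le t .
\end{equation}

\begin{lemma}\label{lem:oracle}
Under condition (A) of Appendix~\ref{app:cond}, $\Delta_S(t)$ is attained by a truncated weight $\min(w_S,c)$. For $m\ge2$,
\[
\Delta_S(m^{-1/2})/8\le R_S\le\Delta_S(m^{-1/2}).
\]
\end{lemma}

This is a version of the bandit result of Ma et al.\ \cite{Ma}.
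Appendix~\ref{app:oracle} gives a short proof, which we reuse later.

\section{Proposed Method}\label{sec:method}

For each pair of candidates, Section~\ref{sub:pair} constructs an interval that is valid if either member of the pair is correct.
Section~\ref{sub:sel} uses these intervals to select a set.
The pairwise architecture follows \cite{CL,JN}.

\subsection{Weights That Balance Two Candidate Sets}\label{sub:pair}

Divide the sample into $N$ blocks of $m_0=\lfloor m/N\rfloor$ groups, and set $t=m_0^{-1/2}$.
For each union $W=S\cup T$ of two candidates, let $\hat P_W$ be a pilot estimate of $P_W$ from separate data. If $P$ is known, take $\hat P_W=P_W$.
Let $\hat Q_W$ be the product of $\pi(\cdot;\theta)$ and the covariate margin of $\hat P_W$.

For each unordered pair $\{S,T\}$, including $S=T$, solve \eqref{eq:Delta} with $(\hat P_W,\hat Q_W)$ in place of $(P,Q)$.
Denote the minimizer by $\hat w_{S,T}$ and the minimum by $\hat\Delta_{S,T}$. For $S=T$, use the truncated weight of Lemma~\ref{lem:oracle}.
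Let $\hat\mu_{S,T}$ be the median of the $N$ block averages of $\hat w_{S,T}Z$ (see \cite{LM} on medians of means), and put
\[
J_{S,T}=[\hat\mu_{S,T}-4\hat\Delta_{S,T},\ \hat\mu_{S,T}+4\hat\Delta_{S,T}],\qquad J_S=\bigcap_{T\in\cS}J_{S,T}.
\]

\subsection{Selection of the Covariate Set}\label{sub:sel}

We discard $S$ when $J_S$ is empty, and choose the remaining set with the most stable weights:
\[
\hat S\in\arg\min\{\hat\Delta_{S,S}:S\in\cS,\ J_S\neq\emptyset\}.
\]
The estimator $\hat\mu$ is $\hat\mu_{\hat S,\hat S}$ clipped to $[-1,1]$, or $0$ if every set is discarded.
It uses truncated inverse probability weights on the selected covariates. Signed weights enter only through the selection.
The confidence interval $\mathrm{CI}$ is the convex hull of $\bigcup_SJ_S$.

\begin{lemma}\label{lem:select}
Assume conditions (A) and (B). For every $S\in\cS$ and every law in $\cM_S$, with probability at least $1-2\delta$ we have $\mu\in\mathrm{CI}$ and
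\[
\Delta_{\hat S}(t)\le2\Delta_S(t),\qquad|\hat\mu-\mu|\le17\Delta_{S,\hat S}(t),\qquad\operatorname{length}(\mathrm{CI})\le22\max_{T\in\cS}\Delta_{S,T}(t).
\]
\end{lemma}

Condition (B) requires $8\log(|\cS|/\delta)\le N\le m/2$ and pilots that are within Hellinger distance $t/8$ of the truth.
For known $P$ we may take $N=\lceil8\log(|\cS|/\delta)\rceil$.
The next lemma supplies pilots when $P$ is unknown.

\begin{lemma}\label{lem:pilot}
Assume condition (A), and suppose that $(A,X)$ is observed for $m$ further groups. Let $M\ge2$ be known. Pilots satisfying condition (B) exist in each of the following cases, provided $N\le m/2$.
\begin{itemize}
\item[(i)] The $X_j$ are independent $N(\xi,\Sigma)$, the eigenvalues of $\Sigma$ lie in $[1/M,M]$, and $\max_k|\xi_k|$, $|\beta|$, $|\beta_0+\beta^\top\xi|$ and $\sigma$ are at most $M$. All candidates have size at most $s$, where $s\ge1$, and
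\[
N\ge C_M\{s^2\log(smn)+\log(|\cS|/\delta)\}.
\]
\item[(ii)] Condition (D) holds with $\min_x\nu(x)\ge1/M$ and $|\beta|,|\beta_0|,\sigma\le M$, and $N\ge C_{M,\mathcal X}\log(mn/\delta)$.
\end{itemize}
\end{lemma}

Appendices~\ref{app:select} and~\ref{app:pilot} contain the proofs.
Part (i) puts no sparsity restriction on $\beta$, and $p$ may exceed $m$.
The further groups can be obtained by halving the sample. By Lemma~\ref{lem:oracle} and \eqref{eq:basic}, this changes $R_S$ by at most a constant factor.

\section{Theoretical Properties}\label{sec:theory}

By Lemma~\ref{lem:select}, the question is how much harder it is to balance two sets than one.
Section~\ref{sub:lc} answers this for log-concave covariates and Section~\ref{sub:cat} for categorical covariates.
Section~\ref{sub:lim} shows which costs cannot be avoided.

\subsection{Log-Concave Covariates}\label{sub:lc}

Condition (C) states that $X$ has a density $e^{-V}$ with $\lambda I\preceq\nabla^2V\preceq LI$. It allows dependence between group members.
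Define
\[
K_S=\frac{L+|\beta_S|^2/4}{\lambda}.
\]
For independent $N(\xi,\Sigma)$ covariates, $L/\lambda$ is the condition number of $\Sigma$, whatever the group size.

\begin{proposition}\label{prop:pair}
Assume conditions (A) and (C), and let $S$ and $T$ be any covariate sets.
\begin{itemize}
\item[(i)] If $h\in L^2(\cF_T)$ and $\Pi_{S\cap T}h=0$, then $\|\Pi_Sh\|_2^2\le(1-1/K_S)\|h\|_2^2$.
\item[(ii)] For $0<t<1$, $\ \Delta_{S,T}(t)\le2\sqrt{K_S}\,\{\Delta_S(t)+\Delta_T(t)\}$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:pair}.
Part (i) bounds a conditional maximal correlation.
For independent individuals, a bound free of $n$ would follow from Witsenhausen's tensorization theorem \cite{Wits}.
Here the random effect couples the individuals, and we use convexity instead. The estimate is closely related to convergence bounds for Gibbs samplers under log-concavity \cite{ALZ}.
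Part (ii) solves for a signed weight with two prescribed conditional expectations, using projection equations of the kind in \cite{BRW}.
The outcome is that the costs of the two sets add.

\begin{theorem}[Uniform Oracle Property]\label{thm:lc}
Assume conditions (A)--(C). There is an absolute constant $C$ such that, for every $S\in\cS$ and every outcome law in $\cM_S$, the following hold with probability at least $1-2\delta$.
\begin{itemize}
\item[(i)] Estimation:
\[
|\hat\mu-\mu|\le102\sqrt{K_S}\,\Delta_S(t)\le C\sqrt{K_SN}\;R_S .
\]
\item[(ii)] Inference after selection:
\[
\mu\in\mathrm{CI},\qquad\operatorname{length}(\mathrm{CI})\le C\sqrt{K_SN}\,\max_{T\in\cS}R_T .
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:pair}.
For known $P$, the loss relative to the oracle is of order $\{K_S\log(|\cS|/\delta)\}^{1/2}$.
It does not involve $n$, $m$, $\theta$, $\sigma$ or the coefficients of the instruments.
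If $P$ is estimated as in Lemma~\ref{lem:pilot}(i) and $\cS$ consists of all sets of size at most $s$, then $N$ is of order $s^2\log(smn)+s\log p+\log(1/\delta)$.
The bound is uniform over $\cM_S$, so it covers confounders that are too weak to detect.
It does not assert that $\hat S=S$.

To measure the gain, we let the groups grow.
In the \emph{large-group regime}, the $X_j$ are independent with law $\nu$ and $\E|\beta^\top X_j|<\infty$, the quantities $\nu,\beta,\beta_0,\sigma,\theta,\cS$ are fixed, and
\[
n\to\infty,\qquad n^{-1}\log m\to r\in(0,\infty),\qquad\delta\to0,\qquad\log N=o(n).
\]
Lemma~\ref{lem:pilot} permits this tuning with $\delta=1/n$.
Let $\pp^b$ be the law of one individual's $(A_j,X_j)$ given $b$, and let $\qq$ be its law under $Q$.
For any law $\rho$ of one individual, $\rho_S$ denotes the joint margin of the treatment and the covariates in $S$.
Put
\[
d_S(b)=\KL(\qq_S\,\|\,\pp^b_S),\qquad D_S=\min_bd_S(b).
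\]

\begin{proposition}\label{prop:thr}
Assume condition (A) in the large-group regime.
If $r>D_S$, then $R_S\to0$ and $\Delta_S(t)\to0$. If $r<D_S$, then $R_S\to1$.
For $S\subset T$ we have $D_S\le D_T$. The inequality is strict if there is no $b$ for which $\pp^b(a=1\mid x_T)$ is almost surely a function of $x_S$.
\end{proposition}

This is the cutoff phenomenon of Chatterjee and Diaconis \cite{CD} in the present model; see Appendix~\ref{app:thr}.
Together with Theorem~\ref{thm:lc}, it shows that $\hat\mu$ is uniformly consistent on $\cM_S$ for every $r>D_S$, which is the oracle's own threshold.
Adjusting for all covariates has a strictly larger threshold unless $\beta^\top X_j$ is a function of the covariates in $S$.

For example, take $\theta=1/2$ in the weak-confounding treatment model of \cite{NOK} with independent standard normal covariates. Two confounders have coefficient $0.4$ and two instruments have coefficient $1$.
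The full set has exponent $\E\log\cosh(\sqrt{0.58}\,\zeta)\approx0.24$, where $\zeta\sim N(0,1)$.
The outcome-relevant set has $D_S\le|\beta_S|^2/8=0.04$, since at $b=0$ its marginal logit is an odd $1$-Lipschitz function of $\beta_S^\top x_S$.

\subsection{Categorical Covariates}\label{sub:cat}

Condition (D) states that $\nu$ is positive on a finite product set $\mathcal X$.
For a law $\rho$ on $\{0,1\}\times\mathcal X$, put
\[
\Lambda(\rho)=\inf_b\KL(\rho\,\|\,\pp^b).
\]
Informally, groups with empirical composition $\rho$ appear in the sample when $\Lambda(\rho)<r$.
A \emph{chain from $S$ to $T$} is a sequence of laws $\rho^{(1)},\dots,\rho^{(\ell)}$, with $\ell$ odd, whose margins agree alternately:
\begin{equation}\label{eq:chain}
\qq_S=\rho^{(1)}_S,\quad\rho^{(1)}_T=\rho^{(2)}_T,\quad\rho^{(2)}_S=\rho^{(3)}_S,\quad\dots,\quad\rho^{(\ell)}_T=\qq_T .
\end{equation}
Define the bottleneck values
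\[
D_{S,T}=\inf_{\text{chains}}\ \max_i\Lambda(\rho^{(i)}),\qquad D(\cS)=\max_{S,T\in\cS}D_{S,T}.
\]
The chain rule for divergence gives $D_S=\min\{\Lambda(\rho):\rho_S=\qq_S\}$. Hence $D_{S,S}=D_S$ and
\[
\max(D_S,D_T)\le D_{S,T}\le D_{S\cup T}.
\]

\begin{theorem}[Exact Cost of Selection]\label{thm:cat}
Assume conditions (A), (B) and (D) in the large-group regime.
\begin{itemize}
\item[(i)] If $r>D(\cS)$, then $\E|\hat\mu-\mu|\to0$ uniformly over $\bigcup_{S\in\cS}\cM_S$.
\item[(ii)] If $r<D(\cS)$, then $R(\cS)\to1$.
\item[(iii)] If the sublevel sets of $d_{S\cap T}$ are intervals, then $D_{S,T}=\max(D_S,D_T)$.
This is the case when $S\cap T=\emptyset$, and also when $\beta^\top x$ varies by at most $2.4$ for each fixed value of $x_{S\cap T}$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:cat}.
The constant estimator $0$ has worst-case risk $1$, so below the threshold the data are asymptotically useless in the worst case.
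The lower bound uses noiseless outcomes that are Lipschitz functions of the group composition. In these outcomes each individual has influence $O(1/n)$.

\subsection{Limits of Adaptation}\label{sub:lim}

If $b$ were constant, $\Lambda$ would be convex, and the argument for Theorem~\ref{thm:cat}(iii) would always apply.
With a random effect, the observable compositions that match the target on the shared covariates can split into separate components.

\begin{proposition}\label{prop:gap}
There is a model satisfying conditions (A) and (D), with $p=4$ and $\theta=1/2$, in which $S=\{1,3\}$ and $T=\{2,3\}$ satisfy
\[
D_S=D_T<D_{S,T}.
\]
Consequently, for $D_S<r<D_{S,T}$, both $R_S$ and $R_T$ tend to $0$, while $R(\{S,T\})$ tends to $1$.
\end{proposition}

Thus no method can satisfy Theorem~\ref{thm:lc} for all covariate distributions, even with only two candidates.
The next result concerns the two costs that remain in the log-concave case.

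\begin{proposition}\label{prop:low}
Assume condition (A), and let $P$ be known.
\begin{itemize}
\item[(i)] Let the $X_j$ be independent $N(0,I_p)$, let $\beta_k=p^{-1/2}$ for all $k$, and let $\cS$ consist of the $p$ singletons.
Suppose that $p\ge p_*$, $n\ge n_*(p)$ and $m\ge m_*(n,p)$ for suitable thresholds. Then every estimator has error at least $\frac16\sqrt{\log|\cS|}\,R_S$ with probability at least $1/3$, for some $S\in\cS$ and some law in $\cM_S$.
\item[(ii)] Let $m\ge2$ and let $\cS$ be arbitrary. There is a law in $\cM_\emptyset$ at which every interval with coverage at least $0.9$ on $\bigcup_{T\in\cS}\cM_T$ has length at least $\frac12\max_{T\in\cS}R_T$ with probability at least $0.4$.
\end{itemize}
\end{proposition}

Appendices~\ref{app:gap} and~\ref{app:low} contain the proofs.
In part (i) we have $K_S\le5/4$, so the dependence on $|\cS|$ in Theorem~\ref{thm:lc}(i) cannot be improved in general.
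Part (ii) explains the maximum in Theorem~\ref{thm:lc}(ii). A point estimator adapts to the correct set, whereas a valid interval must allow for the hardest single candidate.

\section{Discussion and Conclusions}\label{sec:disc}

For strongly log-concave covariates, the exponential benefit of removing instruments from a group-level propensity score can be obtained without modelling the outcome, uniformly over all forms of within-group interference.
For categorical covariates, the attainable benefit is given exactly by $D(\cS)$. It falls short of the oracle's benefit only if the fit of the random intercept, measured by $d_{S\cap T}$, is multimodal for some pair of candidates.

The results have several limitations.
First, the procedure is designed to establish statistical limits. It enumerates pairs of candidates, solves an infinite-dimensional convex problem for each, and has conservative constants. We have not studied it numerically.
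Second, removing an instrument requires its conditional distribution given the retained covariates. Lemma~\ref{lem:pilot} covers Gaussian and categorical covariates, while other distributions need their own pilots.
Third, for categorical covariates we obtain the exact exponent but no finite-sample counterpart of Theorem~\ref{thm:lc}, and we do not treat $r=D(\cS)$.
Finally, the exponential sample sizes reflect the absence of an outcome model. A correct parametric outcome model can reduce them greatly.

\appendix

\section{Regularity conditions}\label{app:cond}

\begin{itemize}
\item[(A)] The groups are independent and identically distributed. We have $|Y_j(a)|\le1$, $Y=Y(A)$ and $Y(a)\perp\!\!\!\perp A\mid X$ for all $a$. The propensity score is \eqref{eq:model} with $\sigma>0$.
\item[(B)] We have $0<\delta<1/2$ and $8\log(|\cS|/\delta)\le N\le m/2$. The pilots are independent of the sample, and $\hat P_W$ has the same null sets as $P_W$. With probability at least $1-\delta$, $H(P_W,\hat P_W)\le t/8$ for all $W=S\cup T$ with $S,T\in\cS$.
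\item[(C)] The array $X$ has a density $e^{-V}$ on $\mathbb R^{np}$, where $V\in C^2$ and $\lambda I\preceq\nabla^2V\preceq LI$ with $\lambda>0$.
\item[(D)] The $X_j$ are independent with a common law $\nu$ whose support is a finite product set $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_p\subset\mathbb R^p$.
\end{itemize}

The lower bounds use outcomes $Y_1=\dots=Y_n=Z$.
Given an $\cF_S$-measurable $g$ with $|g|\le1$, the \emph{noiseless law} has $Z=g(A,X)$, and the \emph{binary law} has $Z\in\{-1,1\}$ with conditional mean $g$.
Both belong to $\cM_S$, and both arise from potential outcomes satisfying (A).

\section{Proof of Lemma~\ref{lem:oracle}}\label{app:oracle}

Since $0<w_S<\infty$, there is $c>0$ such that $g_*=\min(w_S/c,1)$ has $\|g_*\|_2=t$.
We have $w_S=cg_*+(w_S-c)_+$, and $g_*=1$ wherever $w_S>c$.
Hence the criterion at $w=cg_*=\min(w_S,c)$ equals
\[
ct^2+P(w_S-c)_+=P(w_Sg_*)=Qg_* .
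\]
Every $w$ satisfies $Qg_*\le P(wg_*)+\IMB_S(w)\le t\|w\|_2+\IMB_S(w)$.
So the truncated weight is a minimizer, and $\Delta_S(t)=Qg_*$.

Now take $t=m^{-1/2}$.
The sample mean of $cg_*Z$ has risk at most $\Delta_S(t)$ on $\cM_S$.
For the converse, compare the binary laws with means $0$ and $g_*/2$.
Their values of $\mu$ are $0$ and $\Delta_S(t)/2$.
The $\chi^2$ divergence of the second from the first is $\|g_*\|_2^2/4=1/(4m)$ per group.
The two samples therefore have $\KL\le1/4$, and $\TV\le8^{-1/2}<0.36$ by Pinsker's inequality.
Le Cam's two-point bound gives $R_S\ge(1-0.36)\Delta_S(t)/4\ge\Delta_S(t)/8$. \qed

\section{Proof of Lemma~\ref{lem:select}}\label{app:select}

Condition on pilots that satisfy the Hellinger bound in (B). We omit the argument $t$.

\emph{Step 1: comparison of the criteria.}
Fix two candidates $S$ and $T$, with union $W$.
Let $w$ be an $\cF_W$-measurable minimizer in \eqref{eq:Delta}, and put $w'=w\,(dP_W/d\hat P_W)^{1/2}$.
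Then $\|w'\|_{L^2(\hat P_W)}=\|w\|_2$.
For $\cF_W$-measurable $h$ with $|h|\le1$, the Cauchy--Schwarz inequality gives
\[
|\hat P_W(w'h)-P(wh)|\le\|w\|_2H(P_W,\hat P_W)\le t\|w\|_2/8 .
\]
Moreover,
\begin{equation}\label{eq:Qhat}
|\hat Q_Wh-Qh|\le2\TV(P_W,\hat P_W)\le t/4 .
\end{equation}
By \eqref{eq:basic}, $\hat\Delta_{S,T}\le\Delta_{S,T}+t\|w\|_2/8+t/4\le\frac{11}8\Delta_{S,T}$.
Exchanging the two laws gives $\Delta_{S,T}\le\frac{11}8\hat\Delta_{S,T}$.

\emph{Step 2: coverage.}
Let the outcome law belong to $\cM_S$, so that $\E[Z\mid\cF_W]=g$.
Consider the auxiliary law that draws $(A,X_W)$ from $\hat P_W$ and then draws $Z$ from its true conditional law given $(A,X_W)$.
Under this law, Chebyshev's inequality shows that a block average of $\hat w_{S,T}Z$ is within $3t\|\hat w_{S,T}\|_{L^2(\hat P_W)}$ of $\hat P_W(\hat w_{S,T}g)$, except with probability at most $1/9$.
The true and auxiliary laws of one block differ in total variation by at most $\sqrt{m_0}\,H(P_W,\hat P_W)\le1/8$.
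Under the true law the exceptional probability is thus at most $1/9+1/8<1/4$.

By Hoeffding's inequality, the median obeys the same deviation bound except with probability $e^{-N/8}\le\delta/|\cS|$.
When it does, the definition of imbalance and \eqref{eq:Qhat} give
\[
|\hat\mu_{S,T}-\mu|\le3\hat\Delta_{S,T}+t/4\le4\hat\Delta_{S,T}.
\]
A union bound over $T$ shows that $\mu\in J_S$ with conditional probability at least $1-\delta$.

\emph{Step 3: selection.}
Suppose that $\mu\in J_S$. Then $\hat\Delta_{\hat S,\hat S}\le\hat\Delta_{S,S}$, so $\Delta_{\hat S}\le(11/8)^2\Delta_S\le2\Delta_S$.
For any $T$ and any $y\in J_T$, both $y$ and $\mu$ lie in $J_{S,T}$. Hence $|y-\mu|\le8\hat\Delta_{S,T}\le11\Delta_{S,T}$, which proves the claims about $\mathrm{CI}$.
Taking $y\in J_{\hat S}$ gives
\[
|\hat\mu-\mu|\le4\hat\Delta_{\hat S,\hat S}+11\Delta_{S,\hat S}\le\tfrac{11}2\Delta_S+11\Delta_{S,\hat S}\le17\Delta_{S,\hat S}.
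\]
This completes the proof. \qed

\section{Proof of Lemma~\ref{lem:pilot}}\label{app:pilot}

We use the following property of test-based estimators \cite{Birge}.
Let $\mathcal G$ be a finite set of laws and let $\delta'\le1/2$. From $m$ independent draws from any law $P_0$, one can choose $\hat P\in\mathcal G$ so that, with probability at least $1-\delta'$,
\begin{equation}\label{eq:birge}
H^2(P_0,\hat P)\le C\Big\{\min_{P'\in\mathcal G}H^2(P_0,P')+\frac{\log(|\mathcal G|/\delta')}m\Big\},
\end{equation}
where $C$ is absolute.

(i) Fix $W$, so that $|W|\le2s$. Gaussian regression gives
\[
\beta^\top X_j+b=c+\gamma^\top(X_{jW}-\xi_W)+\tau\zeta_j+\sigma\zeta_0,
\]
where $\zeta_0,\dots,\zeta_n$ are independent standard normal variables, independent of $X_W$.
Here $|c|\le M$ and $\gamma^\top\Sigma_W\gamma+\tau^2=\beta^\top\Sigma\beta\le M^3$, so $|\gamma|,\tau\le M^2$.
Thus $P_W$ is determined by $\vartheta=(\xi_W,\Sigma_W,c,\gamma,\tau,\sigma)$. This parameter ranges over a known set of dimension $O(s^2)$ and Euclidean diameter at most $C_M\sqrt s$.

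Apply the chain rule to the joint law of $(X_W,\zeta,A)$.
Two Bernoulli laws whose logits differ by $y$ have divergence at most $y^2/8$.
Two Gaussian laws with eigenvalues in $[1/M,M]$ have divergence at most $C_M$ times the squared distance between their parameters.
By data processing, the laws of $(A,X_W)$ at $\vartheta$ and $\vartheta'$ satisfy $H^2\le\KL\le C_Mn|\vartheta-\vartheta'|^2$.

Let $\mathcal G$ be given by an $(mn)^{-1/2}$-net of the parameter set, so that $\log|\mathcal G|\le C_Ms^2\log(smn)$.
Apply \eqref{eq:birge} with $\delta'=\delta/|\cS|^2$ to each $W$.
Since $t^2\ge N/m$, the stated bound on $N$ gives $H\le t/8$. All laws in $\mathcal G$ have positive densities.

(ii) The chain rule gives the same bound on $H^2$ for the law of $(A,X)$, with $\vartheta=(\nu,\beta,\beta_0,\sigma)$ and a constant depending on $M$ and $\mathcal X$.
Apply \eqref{eq:birge} once, to an $(mn)^{-1/2}$-net, and take margins. \qed

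\section{Proofs of Proposition~\ref{prop:pair} and Theorem~\ref{thm:lc}}\label{app:pair}

Write $U=S\cap T$ and $K=K_S$.

\emph{Proof of Proposition~\ref{prop:pair}(i).}
The case $S\subset T$ is trivial.
Otherwise condition on $A=a$ and $X_U=x_U$, and split the remaining variables into $u=x_{S\setminus T}$ and $v=(x_{S^c},b)$. Note that $v$ includes the random effect.
Their conditional density is proportional to $e^{-\Phi}$, where
\[
\Phi(u,v)=V(x)+\frac{(b-\beta_0)^2}{2\sigma^2}+\sum_{j=1}^n\big\{\log(1+e^{\beta^\top x_j+b})-a_j(\beta^\top x_j+b)\big\}.
\]
The function $\Phi-\lambda|u|^2/2$ is jointly convex.
The Hessian of the last sum with respect to $u$ is block diagonal over individuals, and each block has norm at most $|\beta_S|^2/4$.
Hence $\nabla_u^2\Phi\preceq\lambda KI$.

Let $\Psi(u)=-\log\int e^{-\Phi(u,v)}dv$.
Pr\'ekopa's theorem states that margins of log-concave functions are log-concave \cite{BL}. It gives $\nabla^2\Psi\succeq\lambda I$.
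Since $\Phi$ is strongly convex with bounded Hessian, we may differentiate under the integral to obtain
\[
\nabla^2\Psi=\E[\nabla_u^2\Phi\mid u]-\Cov(\nabla_u\Phi\mid u).
\]
It follows that $\Cov(\nabla_u\Phi\mid u)\preceq\lambda(K-1)I$.

Under our conditioning, a bounded $\cF_T$-measurable function $h$ depends only on $v$.
Put $\bar h(u)=\E[h\mid u]$.
Then $\nabla\bar h=-\Cov(h,\nabla_u\Phi\mid u)$, so the Cauchy--Schwarz inequality gives $|\nabla\bar h|^2\le\lambda(K-1)\Var(h\mid u)$.
Because $\nabla^2\Psi\succeq\lambda I$, the Brascamp--Lieb inequality \cite{BL} gives $\Var\bar h\le\lambda^{-1}\E|\nabla\bar h|^2$. Therefore
\[
\Var\bar h\le(K-1)\,\E\Var(h\mid u)=(K-1)(\Var h-\Var\bar h).
\]
Rearranging and averaging over $(a,x_U)$ yields
\[
\|(\Pi_S-\Pi_U)h\|_2^2\le(1-1/K)\|h-\Pi_Uh\|_2^2 .
\]
This extends to $L^2(\cF_T)$ by density. \qed

\medskip
\emph{Proof of Proposition~\ref{prop:pair}(ii).}
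Let $v_S$ and $v_T$ be the truncated weights that attain $\Delta_S(t)$ and $\Delta_T(t)$.
The operator $\Gamma=I-\Pi_T\Pi_S$ maps $\mathcal H=\{h\in L^2(\cF_T):\Pi_Uh=0\}$ into itself and is self-adjoint there.
By part (i),
\[
\langle\Gamma h,h\rangle=\|h-\Pi_Sh\|_2^2\ge\|h\|_2^2/K\qquad(h\in\mathcal H),
\]
so $\Gamma$ is invertible on $\mathcal H$. Define
\[
z=(\Pi_T-\Pi_U)(v_T-v_S)\in\mathcal H,\qquad h=\Gamma^{-1}z,\qquad w=v_S+h-\Pi_Sh .
\]
We have $\|h-\Pi_Sh\|_2^2=\langle z,h\rangle\le\sqrt K\,\|z\|_2\|h-\Pi_Sh\|_2$, and $\|z\|_2\le\|v_S\|_2+\|v_T\|_2$. Hence
\[
\|w\|_2\le2\sqrt K\,(\|v_S\|_2+\|v_T\|_2).
\]
By construction,
\[
\Pi_Sw=v_S,\qquad\Pi_Tw=\Pi_Tv_S+z=v_T+\Pi_U(v_S-v_T).
\]
Since $\Pi_Uw_S=\Pi_Uw_T=w_U$, we have $\|\Pi_U(v_S-v_T)\|_1\le\|v_S-w_S\|_1+\|v_T-w_T\|_1$.
Both imbalances of $w$ are therefore at most $2\{\IMB_S(v_S)+\IMB_T(v_T)\}$.
Inserting $w$ in \eqref{eq:Delta} and using $K\ge1$ proves the claim. \qed

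\medskip
\emph{Proof of Theorem~\ref{thm:lc}.}
On the event of Lemma~\ref{lem:select},
\[
|\hat\mu-\mu|\le34\sqrt K\,\{\Delta_S(t)+\Delta_{\hat S}(t)\}\le102\sqrt K\,\Delta_S(t),
\]
and $\mathrm{CI}$ contains $\mu$ and has length at most $88\sqrt K\max_T\Delta_T(t)$.
Since $m^{-1/2}\le t\le(2N/m)^{1/2}$, Lemma~\ref{lem:oracle} and \eqref{eq:basic} give $\Delta_T(t)\le8\sqrt{2N}\,R_T$ for every $T$. \qed

\section{Proof of Proposition~\ref{prop:thr}}\label{app:thr}

Put $\ell_n(b)=n^{-1}\sum_j\log\{\theta^{A_j}(1-\theta)^{1-A_j}/\pp^b(A_j\mid X_{jS})\}$, so that
\[
1/w_S=\int e^{-n\ell_n(b)}\phi(b)\,db .
\]
The summands are integrable under $Q$ by Jensen's inequality, have mean $d_S(b)$, and are $1$-Lipschitz in $b$.
Hence $\ell_n\to d_S$ uniformly on compact sets, in $Q$-probability.
For $b\ge b_0$, monotonicity gives
\[
\ell_n(b)\ge\log\min(\theta,1-\theta)-\frac1n\sum_{j:A_j=0}\log\pp^{b_0}(0\mid X_{jS}).
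\]
The limit of the right side tends to infinity as $b_0\to\infty$. A symmetric bound holds for $b\le-b_0$.
So $d_S$ has a minimizer $b_*$, and $\inf_b\ell_n(b)\to D_S$.
Restricting the integral to $|b-b_*|\le1/n$ gives the second inequality in
\begin{equation}\label{eq:laplace}
\inf_b\ell_n(b)\le n^{-1}\log w_S\le\ell_n(b_*)+n^{-1}\log(Cn),
\end{equation}
where $C$ does not depend on $n$.
Thus $n^{-1}\log w_S\to D_S$ in $Q$-probability.

If $D_S<r'<r$, the weight $w_S\mathbf 1\{w_S\le e^{nr'}\}$ has norm at most $e^{nr'/2}$ and imbalance $Q(w_S>e^{nr'})\to0$.
Both $t$ and $m^{-1/2}$ equal $e^{-nr/2+o(n)}$, so $\Delta_S(t)\to0$ and $R_S\to0$.

If $r<r'<D_S$, take the noiseless laws with $g=\pm\mathbf 1\{w_S>e^{nr'}\}$.
Their values of $\mu$ tend to $\pm1$.
By Markov's inequality, the two samples coincide except with probability at most $me^{-nr'}\to0$. Hence $R_S\to1$.

Finally, for $S\subset T$, Jensen's inequality gives $d_S(b)\le d_T(b)$, with equality only if $\pp^b(1\mid x_T)$ is almost surely a function of $x_S$.
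Apply this at a minimizer of $d_T$. \qed

\section{Proof of Theorem~\ref{thm:cat}}\label{app:cat}

Fix $S$ and $T$, and put
\[
U=S\cap T,\qquad\cL=\{\rho:\rho_U=\qq_U\},\qquad\cV_y=\{\rho\in\cL:\Lambda(\rho)<y\}.
\]
Every term of a chain lies in $\cL$.
Consider the compact set of laws whose treatment probability lies in $[\theta/2,(1+\theta)/2]$. It contains $\cL$.
On this set $\KL(\rho\|\pp^b)$ is jointly continuous and tends to infinity uniformly as $|b|\to\infty$.
So $\Lambda$ is continuous there, and its infimum over $b$ is attained.

Call two laws \emph{adjacent} if they have the same $S$-margin or the same $T$-margin.
Call $\rho\in\cV_y$ \emph{reachable} if it ends a finite sequence in $\cV_y$ whose consecutive terms are adjacent and whose first term has $S$-margin $\qq_S$.
If a reachable law has $T$-margin $\qq_T$, then repeating terms where necessary produces a chain, so $D_{S,T}<y$.

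\begin{lemma}\label{lem:local}
Reachability is locally constant on $\cV_y$.
\end{lemma}

\begin{proof}
Let $\rho,\rho'\in\cV_y$. Draw $(a,x)$ from $\rho$, and replace $x_{S\setminus T}$ according to a maximal coupling of $\rho_S(\cdot\mid a,x_U)$ and $\rho'_S(\cdot\mid a,x_U)$.
Since $\rho_U=\rho'_U$, the resulting law $\rho''$ satisfies
\[
\rho''_T=\rho_T,\qquad\rho''_S=\rho'_S,\qquad\TV(\rho,\rho'')\le\TV(\rho,\rho').
\]
If $\rho'$ is close enough to $\rho$, then $\rho''\in\cV_y$ by continuity of $\Lambda$. It is adjacent to both $\rho$ and $\rho'$.
\end{proof}

\subsection{Proof of part (i)}

Choose $r'<r$, a chain, and values $b_i$ such that $\KL(\rho^{(i)}\|\pp^{b_i})<r'$ for all $i$.
Let $G_i=d(\rho^{(i)})^{\otimes n}/dP$.
Restricting the mixture \eqref{eq:model} to $|b-b_i|\le1/n$ gives $P\ge(c/n)(\pp^{b_i})^{\otimes n}$, with $c>0$ independent of $n$.
By the law of large numbers,
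\[
\epsilon_i:=(\rho^{(i)})^{\otimes n}(G_i>e^{nr'})\to0 .
\]
By \eqref{eq:chain}, the signed measure $\sum_i(-1)^{i+1}(\rho^{(i)})^{\otimes n}$ telescopes to $Q$ on $\cF_S$, and also on $\cF_T$.
Therefore the weight
\[
w=\sum_{i=1}^\ell(-1)^{i+1}G_i\mathbf 1\{G_i\le e^{nr'}\}
\]
has both imbalances at most $\sum_i\epsilon_i$, and $\|w\|_2\le\ell e^{nr'/2}$.
Since $t=e^{-nr/2+o(n)}$, we get $\Delta_{S,T}(t)\to0$ for every pair.
Lemma~\ref{lem:select} gives $\E|\hat\mu-\mu|\le17\max_{S,T}\Delta_{S,T}(t)+4\delta\to0$. \qed

\subsection{Proof of part (ii)}

Choose $S,T\in\cS$ and $r<r'<y<D_{S,T}$.
The set $\cK=\{\rho\in\cL:\Lambda(\rho)\le r'\}$ is a compact, possibly empty, subset of $\cV_y$.
By Lemma~\ref{lem:local}, its reachable part $\cK^+$ and its unreachable part $\cK^-$ are both compact.
By the definition of reachability, the compact sets
\[
\{\rho_S:\rho\in\cK^+\}\cup\{\qq_S\}\quad\text{and}\quad\{\rho_S:\rho\in\cK^-\}
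\]
are disjoint. Since $y<D_{S,T}$, so are
\[
\{\rho_T:\rho\in\cK^+\}\quad\text{and}\quad\{\rho_T:\rho\in\cK^-\}\cup\{\qq_T\}.
\]
Choose Lipschitz functions $\psi_1$ of the $S$-margin and $\psi_2$ of the $T$-margin, with values in $[-1,1]$. Each equals $1$ on a neighborhood of the first set in its display and $-1$ on a neighborhood of the second.
Then $\psi_1(\qq_S)=1$ and $\psi_2(\qq_T)=-1$, but $\psi_1(\rho_S)=\psi_2(\rho_T)$ on an open set $\mathcal O$ of laws that contains $\cK$.

For a small enough $\epsilon>0$, every $\rho$ with $\TV(\rho_U,\qq_U)\le\epsilon$ and $\Lambda(\rho)\le r'$ lies in $\mathcal O$.
Otherwise, compactness and continuity of $\Lambda$ would produce a point of $\cK\setminus\mathcal O$.
Let $\hat\rho$ be the empirical law of the $n$ pairs $(A_j,X_j)$, and define
\[
\chi=\{1-\TV(\hat\rho_U,\qq_U)/\epsilon\}_+,\qquad g_1=\chi\,\psi_1(\hat\rho_S),\qquad g_2=\chi\,\psi_2(\hat\rho_T).
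\]
The corresponding noiseless laws belong to $\cM_S$ and $\cM_T$.
Under $Q$ we have $\hat\rho\to\qq$ in probability, so $Qg_1\to1$ and $Qg_2\to-1$.

If $g_1\ne g_2$, then $\Lambda(\hat\rho)>r'$.
There are at most $(n+1)^{2|\mathcal X|}$ possible empirical laws. Given $b$, the empirical law equals $\rho$ with probability at most $e^{-n\KL(\rho\|\pp^b)}\le e^{-n\Lambda(\rho)}$ \cite[Section~11.1]{CT}.
The two samples therefore coincide except with probability at most $m(n+1)^{2|\mathcal X|}e^{-nr'}\to0$.
Hence $R(\cS)\to1$. \qed

\subsection{Proof of part (iii)}

Define $\tilde\rho^{\,b}(a,x)=\qq_U(a,x_U)\,\pp^b(x\mid a,x_U)$, which belongs to $\cL$. For $\rho\in\cL$, the chain rule gives
\begin{equation}\label{eq:pyth}
\KL(\rho\|\pp^b)=d_U(b)+\KL(\rho\|\tilde\rho^{\,b}).
\end{equation}
Let $y>\max(D_S,D_T)$.
If $\rho\in\cV_y$, then $\KL(\rho\|\pp^b)<y$ for some $b$. For this $b$ we have $d_U(b)<y$, and by convexity the segment from $\rho$ to $\tilde\rho^{\,b}$ lies in $\cV_y$.
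The continuous curve $b\mapsto\tilde\rho^{\,b}$ on the interval $\{d_U<y\}$ also lies in $\cV_y$.
So $\cV_y$ is connected.
It contains a law with $S$-margin $\qq_S$, and hence all of $\cV_y$ is reachable by Lemma~\ref{lem:local}.
It also contains a law with $T$-margin $\qq_T$. Therefore $D_{S,T}<y$, which proves the first claim.

If $U=\emptyset$, then $d_U(b)$ is the divergence of $\mathrm{Bernoulli}(\theta)$ from a Bernoulli law whose mean increases in $b$. Its sublevel sets are intervals.

For the second sufficient condition, let $\varpi=\expit(\beta^\top x+b)$. Let $\bar\varpi$, $\varpi_-$ and $\varpi_+$ be its mean, minimum and maximum under $\pp^b(\cdot\mid a,x_U)$. Differentiation gives
\[
-\partial_b^2\log\pp^b(a\mid x_U)=\E[\varpi(1-\varpi)]-\Var\varpi=\bar\varpi(1-\bar\varpi)-2\Var\varpi .
\]
Put $y_1=\varpi_-/\bar\varpi$ and $y_2=(1-\varpi_+)/(1-\bar\varpi)$. Then
\[
\Var\varpi\le(\bar\varpi-\varpi_-)(\varpi_+-\bar\varpi)=\bar\varpi(1-\bar\varpi)(1-y_1)(1-y_2).
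\]
Moreover $y_1y_2\ge\varpi_-(1-\varpi_+)/\{\varpi_+(1-\varpi_-)\}\ge e^{-2.4}$, so $(1-y_1)(1-y_2)\le(1-e^{-1.2})^2<1/2$.
Thus $d_U$ is convex. \qed

\section{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

In this proof $x_1,\dots,x_4$ are the covariates of one individual, and $U=\{3\}$.

\emph{Step 1: a multimodal fit.}
Let $x_3$ and $x_4$ be independent and uniform on $\{-1,1\}$ and $\{-1,0,1\}$, and let $\beta=(0,0,\kappa,3\kappa)$.
The function $d_U$ is even and real analytic, and it tends to infinity as $|b|\to\infty$.
As $\kappa\to\infty$, the treatment probabilities in the strata $x_3=-1$ and $x_3=1$ tend to $(1/3,2/3)$ at $b=0$, and to $(1/2,2/3)$ at $b=\kappa$.
Hence $d_U(0)\to\frac12\log\frac98$ and $d_U(\kappa)\to\frac14\log\frac98$.
Fix $\kappa$ so large that $0$ is not a minimizer.
Then $d_U$ has finitely many global minimizers $b_1<b_2<\cdots$, and there are at least two.

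\emph{Step 2: the other covariates.}
Put $u_i=e^{-\kappa(1+3i)}$ for $i\in\{-1,0,1\}$. For $k=1,2$, define $c_{k,i}$ by the partial fraction expansion
\[
\frac{z-e^{b_k}}{\prod_i(z+u_i)}=\sum_i\frac{c_{k,i}}{z+u_i}.
\]
The left side is $O(z^{-2})$ at infinity, so $\sum_ic_{k,i}=0$.
Given $(x_3,x_4)$, let $x_1,x_2\in\{-1,1\}$ be independent, with $x_k$ having mean $\epsilon c_{k,x_4}\mathbf 1\{x_3=1\}$.
For small $\epsilon>0$, condition (D) holds, and $d_U$ is unchanged.

Each of $x_1$ and $x_2$ is uniform given $x_3$. With $z=e^b$,
\[
\E_{\pp^b}[x_ka\mid x_3=1]=\frac\epsilon3\sum_i\frac{c_{k,i}\,z}{z+u_i}=\frac{\epsilon z(z-e^{b_k})}{3\prod_i(z+u_i)}.
\]
For $\rho\in\cL$, put $M_k(\rho)=\E_\rho[x_k\mid a=1,x_3=1]$.
Then $M_k(\qq)=0$, and $M_k(\tilde\rho^{\,b})$ has the sign of $b-b_k$.
At $b=b_k$, the covariate $x_k$ is uniform given $(a,x_3)$.
Thus $\tilde\rho^{\,b_1}_S=\qq_S$ and $\tilde\rho^{\,b_2}_T=\qq_T$. This gives $D_S,D_T\le D_U$, and hence $D_S=D_T=D_U$.

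\emph{Step 3: no chain stays near this level.}
By \eqref{eq:pyth}, the minimizers of $\Lambda$ on $\cL$ are exactly the laws $\tilde\rho^{\,b_i}$.
The function $M_1$ vanishes at $\tilde\rho^{\,b_1}$ and is positive at the other minimizers.
The function $M_2$ is negative at $\tilde\rho^{\,b_1}$ and nonnegative at the others.
We can therefore choose, within $\cL$, an open neighborhood $\mathcal O_1$ of $\tilde\rho^{\,b_1}$ and an open neighborhood $\mathcal O_2$ of the other minimizers such that
\[
M_k(\mathcal O_1)\cap M_k(\mathcal O_2)=\emptyset\ \ (k=1,2),\qquad M_1>0\text{ on }\mathcal O_2,\qquad M_2<0\text{ on }\mathcal O_1 .
\]
Since $M_1$ depends only on the $S$-margin and $M_2$ only on the $T$-margin, no law in $\mathcal O_1$ is adjacent to a law in $\mathcal O_2$.

By compactness, $\cV_y\subset\mathcal O_1\cup\mathcal O_2$ for some $y>D_U$.
A chain in $\cV_y$ starts with $M_1=0$, so it starts in $\mathcal O_1$ and stays there.
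But its last term has $M_2=0$, which is impossible in $\mathcal O_1$.
Hence $D_{S,T}\ge y>D_U$. The statements about risks follow from Proposition~\ref{prop:thr} and Theorem~\ref{thm:cat}(ii). \qed

\section{Proof of Proposition~\ref{prop:low}}\label{app:low}

(i) Write $w_k=w_{\{k\}}$. By symmetry, $R=R_{\{k\}}$ and $\|w_k\|_2$ do not depend on $k$.
The norm is finite because $1/f(a\mid x)\le C_n\exp(\sum_j|\beta^\top x_j|)$. Also $R\le\|w_k\|_2/\sqrt m$.

Proposition~\ref{prop:thr} gives $D_{\{k\}}>D_\emptyset=0$, so $\|w_k\|_2^2=Qw_k$ grows exponentially in $n$ by \eqref{eq:laplace}.
For $S=\emptyset$ we have $\ell_n(b_*)=0$ identically, so $w_\emptyset\le Cn$.
For large $n$ it follows that $\|w_k-\Pi_\emptyset w_k\|_2>\|w_k\|_2/2$.
By density, there are bounded $\cF_{\{k\}}$-measurable functions $h_k$ with
\[
\Pi_\emptyset h_k=0,\qquad\|h_k\|_2=1,\qquad Qh_k=\langle w_k,h_k\rangle\ge\|w_k\|_2/2 .
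\]
Here $K_{\{k\}}=1+1/(4p)$, so Proposition~\ref{prop:pair}(i) gives $|\langle h_k,h_l\rangle|\le1/(2\sqrt p)$ for $k\ne l$.

Put $\epsilon^2=(\log p)/(2m)$, and let $m$ be so large that $\epsilon|h_k|\le1$ for all $k$.
The binary law with mean $\epsilon h_k$ has $\mu\ge R\sqrt{(\log p)/8}>\frac13R\sqrt{\log p}$. The binary law with mean $0$ has $\mu=0$.
The likelihood ratio for one group is $1+\epsilon h_kZ$.
The uniform mixture over $k$ of the laws of the sample thus satisfies
\[
1+\chi^2=\frac1{p^2}\sum_{k,l}\big(1+\epsilon^2\langle h_k,h_l\rangle\big)^m\le p^{-1/2}+\exp\Big(\frac{\log p}{4\sqrt p}\Big),
\]
and the right side tends to $1$ as $p\to\infty$.
Suppose an estimator had error below $\frac16R\sqrt{\log p}$ with probability above $2/3$ under each of these $p+1$ laws.
Thresholding it would distinguish the mixture from the null with total error below $2/3$, which is impossible for large $p$.

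(ii) Let $T$ maximize $R_T$, and take the two binary laws of Appendix~\ref{app:oracle} for this set.
The first belongs to $\cM_\emptyset$.
Their values of $\mu$ differ by at least $R_T/2$, and the samples have total variation distance below $0.36$.
Under the first law, the interval therefore contains both values with probability at least $1-0.1-(0.1+0.36)>0.4$. \qed

\end{document}
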